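# The Cost of Sequential Binary Learning for Estimating Multicategory Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

An individualized treatment rule (ITR) uses a patient's characteristics to choose among $k$ treatments. When $k>2$, one can fit all treatments at once or combine rules fitted to binary problems. The usual combinations can fail, and this is the main argument for simultaneous methods. We determine when some combination succeeds.

We show that a linear $k$-treatment rule is, outside its margin, a signed mixture of linear binary rules. This gives a sequential method that matches the value of the best linear $k$-treatment rule without any model for the rewards. For fixed $k$, $n$ patients and $p$ log-concave covariates, its regret is $O\{(\log n)^{\kappa}\sqrt{p/n}\}$, where $\kappa=2\lfloor (k-1)/2\rfloor$.

We also find how accurately the binary problems must be solved by any black-box method whose number of steps does not depend on $p$. For regret $\varepsilon$ against rules with margin $e^{-L}$, the necessary and sufficient accuracy has order $\varepsilon L^{-\kappa}$ when $k$ is fixed, and is $L^{-\Theta(\sqrt{k\log(1/\varepsilon)})}$ when $k$ is large. A superpolynomial lower bound holds in low dimension as well.

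**Keywords:** Angle-based Classifier; Learning Reduction; Multiple Treatments; Outcome Weighted Learning; Precision Medicine; Radon Transform

## 1. Introduction

Patients with the same diagnosis often respond differently to a therapy, and many diseases have more than two therapies. Direct methods for estimating an ITR avoid modeling these responses. They fix a class of rules, commonly linear ones, and try to match the best expected reward in that class.

For two treatments, this is a weighted classification problem. Outcome weighted learning (OWL; Zhao et al., 2012) approaches it through a surrogate loss, while Kitagawa and Tetenov (2018) maximize the empirical value itself. For more treatments, Zhang et al. (2020) found that one-versus-one and one-versus-rest extensions of OWL can perform poorly. They therefore fitted all treatments together, using the angle-based coding of Zhang and Liu (2014).

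Their findings concern two particular schemes and leave the underlying question open. Suppose that we can find a nearly best linear rule in any weighted binary problem. Can we then match the best linear rule for $k$ treatments, or does that require a different kind of learner?

The classification literature has long compared binary and simultaneous methods (Allwein et al., 2001; Rifkin and Klautau, 2004; Daniely et al., 2012). For treatment choice, the reductions of Beygelzimer and Langford (2009) and Zhou et al. (2018) succeed when each binary fit approaches its Bayes rule. A linear fit need not do so, even if the optimal $k$-treatment rule is linear. Recent algorithms combine binary classifiers efficiently under Gaussian or log-concave covariates (Diakonikolas, Iakovidis and Ma, 2026; Diakonikolas, Kane and Ma, 2026). They bound the error by a function of the optimal error, and do not attain the optimum. The obstacle is that each treatment region is an intersection of halfspaces. Two distributions can nearly agree on every halfspace and still differ greatly on a quadrant (Zaitsev, 1994).

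We answer the question with matching upper and lower bounds. There are three contributions.

1. We represent a linear multicategory rule as a signed mixture of linear binary rules. The total weight is free of the dimension and, for fixed $k$, polylogarithmic in the inverse margin.
2. We obtain a sequential method that matches the best linear rule. It allows negative rewards and arbitrary reward functions. For fixed $k$, it has the convergence rate of simultaneous value maximization up to logarithms.
3. We prove that the accuracy it asks of the binary learner is optimal. The loss in accuracy is of order $L^2$ for three or four treatments, $L^4$ for five or six, and so on. At a fixed small regret, it grows exponentially in $\sqrt k$.

Several ingredients come from earlier work. Smooth functions were represented as integrals of halfspaces by Ito (1991) and Kůrková et al. (1997). On the Boolean cube, results of Hansen and Podolskii (2010) give a representation for fixed $k$ whose weight grows polynomially with the dimension. Our iteration is a form of agnostic boosting on residuals (Kalai and Kanade, 2009; Gopalan et al., 2023). The exponent $\sqrt k$ comes from polynomial approximation of conjunctions, which Klivans and Sherstov (2010) used for lower bounds against other classes of learners. Our lower bounds extend statistical query arguments (Kearns, 1998; Blum et al., 1994) to a learner that also optimizes over all halfspaces.

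Section 2 gives the representation and the method. Section 3 states the lower bounds and describes the trials that attain them. Section 4 discusses limitations. All proofs are in the supplemental material in Section 5.

## 2. Methodology

We define binary subproblems in Section 2.1, represent multicategory rules in Section 2.2, and present the method in Section 2.3. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The constants $c_k$ and $C_k$ depend only on $k$.

### 2.1 Individualized Treatment Rules and Binary Subproblems

Let $(X,A,R)\sim P$, with covariates $X\in\mathbb R^p$, treatment $A\in\{1,\dots,k\}$ and reward $R\in[-1,1]$. The propensities $\pi_j(x)=P(A=j\mid X=x)$ are known and are at least $\pi_0>0$. Put

$$\mu_j(x)=E(R\mid X=x,A=j),\qquad Z_j=R\,I(A=j)/\pi_j(X),$$

so that $E(Z_j\mid X)=\mu_j(X)$. The value of a rule $D$ is $V(D)=E\mu_{D(X)}(X)$. A randomized rule maps $x$ to a probability vector $D(x)$ and has value $E\langle\mu(X),D(X)\rangle$.

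Let $W_1,\dots,W_k$ be the vertices of a centered regular simplex in $\mathbb R^{k-1}$. A linear angle-based rule is $D_f(x)=\operatorname{argmax}_j\langle W_j,f(x)\rangle$, where $f$ is affine and ties go to the smallest index. These are exactly the rules that maximize $k$ affine scores.

The linear binary rules form the class

$$\mathcal H=\{\pm\operatorname{sign}(\beta_0+\beta^Tx)\},\qquad \operatorname{sign}(0)=1.$$

A *binary subproblem* is a function $w(x,a,r)\in[-1,1]$. It gives each patient the label $\operatorname{sign}(w)$ and the weight $|w|$. A learner is *$\tau$-accurate* for a distribution $Q$ if, given $w$, it returns $h\in\mathcal H$ with

$$E_Q\{w\,h(X)\}\ \ge\ \sup_{h'\in\mathcal H}E_Q\{w\,h'(X)\}-\tau, \tag{2.1}$$

together with a number within $\tau$ of $E_Qw$. The number allows a method to evaluate rules or to tune itself.

A *$(T,\tau)$-method* calls a $\tau$-accurate learner for $P$ at most $T$ times and outputs an arbitrary randomized rule. It may choose its calls adaptively and at random, use unlimited computation, and know the law of $(X,A)$. It learns about rewards only through its calls, and its guarantees must hold for every $\tau$-accurate learner.

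One-versus-one uses $w\propto Z_i-Z_j$. One-versus-rest and output codes use other contrasts. Trees and boosting also let $w$ depend on earlier fits.

### 2.2 Multicategory Rules as Mixtures of Binary Rules

Fix $0<\rho\le e^{-4}$, and write

$$L=\log(1/\rho),\qquad \kappa=2\lfloor(k-1)/2\rfloor .$$

A *comparison array* is a family of affine functions $y_{ij}=-y_{ji}$, $i\ne j$. It gives a rule $D$ margin $\rho$ at $x$ if

$$\rho\le y_{D(x),i}(x)\le1\quad\text{for all } i\ne D(x). \tag{2.2}$$

Let $\delta_\rho(D)$ be the infimum over arrays of the probability that (2.2) fails. For $D_f$, one may take $y_{ij}=\langle W_i-W_j,f\rangle/\sigma_{ij}$, with a separate scale $\sigma_{ij}=\sigma_{ji}>0$ for each pair. Thus $L$ measures how many orders of magnitude a comparison spans.

A function $g$ has *weight at most $M$* if

$$g(x)=\int\operatorname{sign}(\beta_0+\beta^Tx)\,\nu(d\beta_0,d\beta)\quad\text{for all }x,$$

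for a signed measure $\nu$ of total variation at most $M$. Let $e_j$ be the $j$th coordinate vector of $\mathbb R^k$.

**Theorem 1.** *Let $(\eta,M)$ be either*

*(a) $\eta=0$ and $M=C^kL^\kappa$, or*

*(b) $0<\eta\le1/2$ and $M=L^{C\sqrt{k\log(1/\eta)}}$.*

*For every rule $D$ and comparison array, there is $g=(g_1,\dots,g_k)$, with each $g_j$ of weight at most $M$, such that $\|g(x)-e_{D(x)}\|_1$ is at most $\eta$ where (2.2) holds and at most $\eta+2$ elsewhere.*

The binary rules in this mixture are thresholds of linear combinations of the comparisons. Most of them are not boundaries between two treatments.

### 2.3 Sequential Binary Learning

Theorem 1 suggests searching over mixtures of binary rules. We call the following procedure sequential binary learning (SBL). Start from the function $c_1\equiv0\in\mathbb R^k$, which acts as a working prediction of the rewards. For $t=1,\dots,T$:

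1. For each $j$, call the learner with $w=(\pi_0/2)\{Z_j-c_{tj}(X)\}$ and obtain $h_{tj}$.
2. Put $g_t=M(h_{t1},\dots,h_{tk})$. Put $d_t(x)=e_j$, where $j$ maximizes $c_{tj}(x)$.
3. Let $c_{t+1}$ be $c_t+(g_t-d_t)/(2M\sqrt T)$, with each coordinate clipped to $[-1,1]$.

Let $\bar g=T^{-1}\sum_tg_t$. The output $\hat D$ assigns treatment $j$ with probability proportional to the positive part of $\bar g_j(x)$. If all positive parts vanish, it chooses uniformly.

**Theorem 2.** *Let $(\eta,M)$ be as in Theorem 1.*

*(a) If the learner is $\tau$-accurate for $P$, then for every rule $D$,*

$$V(D)-V(\hat D)\ \le\ 4\delta_\rho(D)+2\eta+2kM\left(\tau/\pi_0+T^{-1/2}\right). \tag{2.3}$$

*(b) If the learner is $\tau$-accurate for the empirical distribution of $n$ independent patients, then $V(D)-EV(\hat D)$ is at most the right side of (2.3) plus $CkM\pi_0^{-1}\sqrt{p/n}$.*

The theorem assumes nothing about the rewards beyond boundedness. In particular, it needs no ordering of their negative parts, such as Assumption 1 of Zhang et al. (2020). Part (b) uses the same patients in every call.

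**Corollary 1.** *Suppose that $X$ has a log-concave density and $n\ge8$. Run SBL with $\rho=n^{-2}$, $T=n$, $M$ from Theorem 1(a), and empirical accuracy $\tau\le n^{-1/2}$. Then*

$$\sup_fV(D_f)-EV(\hat D)\ \le\ C_k\,\pi_0^{-1}(\log n)^\kappa\sqrt{p/n}.$$

The order $\sqrt{p/n}$ is that of direct value maximization, and it is minimax over general distributions already for $k=2$ (Kitagawa and Tetenov, 2018).

**Remark 1.** The proof of Theorem 2(a) uses (2.1) and $|h|\le1$, but not $h\in\mathcal H$. Consider a covariate law for which some polynomial-time algorithm competes with the best halfspace under arbitrary labels. For fixed $k$, SBL then competes with all rules of margin $\rho$ under the same law, in time polynomial in $p$, $L$, $1/\pi_0$ and the inverse regret. This includes ordinary multiclass classification, by drawing $A$ uniformly and letting $R$ indicate that $A$ is the class label. If the binary problems are solved by enumeration, SBL takes time $n^{p+O(1)}$, with an exponent that does not grow with $k$.

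## 3. Lower Bounds and Examples

In this section, treatments are equally randomized. Let $\tau^*(k,\rho,\varepsilon)$ be the supremum of the $\tau\le1$ with the following property. For some $T$ and every $p$, there is a $(T,\tau)$-method that guarantees

$$EV(\hat D)\ge V(D_f)-\varepsilon$$

for every $P$ and every linear rule with $\delta_\rho(D_f)=0$. This is the coarsest binary accuracy that permits multicategory learning.

**Theorem 3.**

*(a) For $k\ge2$ and $0<\varepsilon\le2^{-k-1}$,*

$$c_k\,\varepsilon L^{-\kappa}\ \le\ \tau^*(k,\rho,\varepsilon)\ \le\ C_k\,\varepsilon L^{-\kappa}.$$

*(b) There are absolute constants $L_0,\varepsilon_0>0$ such that, for $L\ge L_0$ and $2^{-k-1}\le\varepsilon\le\varepsilon_0$,*

$$L^{-C\sqrt{k\log(1/\varepsilon)}}\ \le\ \tau^*(k,\rho,\varepsilon)\ \le\ L^{-c\sqrt{k\log(1/\varepsilon)}}.$$

*In both parts, SBL succeeds at the accuracy $\tau$ on the left with at most $\tau^{-2}$ calls.*

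By part (a), a third treatment costs a factor $L^2$, whereas a fourth costs only a constant. Letting $L\to\infty$ shows that some condition on the covariates is needed even for $k=3$. By part (b), the accuracy must be exponentially small in $\sqrt k$ even when the margin and the regret are fixed constants.

The trials that prove Theorem 3 have many covariates: $p$ of order $kT\varepsilon^{-2}\tau^{-4}$ suffices. The next result shows that a barrier remains when $p$ is small and the linear class contains an optimal rule.

**Theorem 4.** *There is an absolute constant $L_0$ such that the following holds. Let $k=2^m$ with $m\ge8$, let $L\ge L_0$, and let $p=m\lceil16L^2\rceil$. For every $(T,\tau)$-method with $T\le L^{m/4}$ and $\tau\ge L^{-m/4}$, there are a trial, a $\tau$-accurate learner, and a linear rule with $\delta_\rho(D_f)=0$ such that*

$$V(D_f)=1\qquad\text{and}\qquad EV(\hat D)\le0.1.$$

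Taking $L=k$ rules out any method for which $T$ and $1/\tau$ are polynomial in $k$, $p$ and $L$.

We now describe the trials. In the first two examples, $d=k-1$ and $X$ consists of $N$ independent copies $X^1,\dots,X^N$ of a block of $d$ markers. Every marker has absolute value in $[\rho,1]$. Rewards take values $\pm1$. For an unknown index $v$ and a function $\psi$,

$$\mu_k(X)=\psi(X^v),\qquad \mu_1=\dots=\mu_{k-1}=0.$$

The comparison rule uses only block $v$:

$$D(x)=\text{the first } i \text{ with } x^v_i<0,\qquad D(x)=k\ \text{ if there is none.} \tag{3.1}$$

On the support of $X$, it maximizes the linear scores $s_i=-(\rho/2)^ix^v_i$ for $i<k$ and $s_k=0$. The array $y_{ij}=-x^v_i$ for $i<j$ shows that $\delta_\rho(D)=0$.

**Example 1.** The markers are independent copies of $\xi Ue^{-U'}$. Here $\xi$ is a uniform sign, $U$ is uniform on $[1/2,1]$, $U'$ is uniform on $[0,L-\log2]$, and the three are independent. Let $\psi(x)=2^{k+1}\varepsilon\prod_i\operatorname{sign}(x_i)$. Rule (3.1) has value $4\varepsilon$.

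**Example 2.** Let $\log Y$ be uniform on $[\log\rho,\log(1/3)]$, and let $Y'$ equal $-Y$ or $3Y$ with equal probabilities. For $z\in[0,1]$, define

$$Q_z=\tfrac12\,\mathrm{Unif}[1/2,1]+\tfrac{1-z}{2}\,\mathrm{law}(Y)+\tfrac z2\,\mathrm{law}(Y').$$

Fix an integer $\ell$ with $\sqrt d\le\ell\le d/16$. Draw $\theta\in[-\pi,\pi]$ from the Fejér density $(2\pi)^{-1}\sum_{|j|<\ell}(1-|j|/\ell)e^{\mathrm ij\theta}$. Given $\theta$, draw the markers independently from $Q_z$ with $z=(1-\cos\theta)/2$. Let $\psi$ be the conditional expectation of $\cos(2\ell\theta)$ given the block.

**Example 3.** There are $m$ drugs, each with a low and a high dose, so treatments are indexed by $\sigma\in\{\pm1\}^m$. All $p$ markers are independent and distributed as in Example 1. For an unknown set $S=\{i_1,\dots,i_m\}$, treatment $\sigma$ has reward $\prod_l\sigma_l\operatorname{sign}(x_{i_l})$. The rule with scores $\sum_l\sigma_lx_{i_l}$ has value $1$. It has margin $\rho$ under the array $y_{\sigma\sigma'}=\sigma_lx_{i_l}$, where $l$ is the first index at which $\sigma$ and $\sigma'$ differ.

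## 4. Discussion

For a fixed number of treatments, the failures of one-versus-one and one-versus-rest are failures of those particular schemes. A different sequence of binary fits matches the best linear rule at a polylogarithmic cost. As the number of treatments grows, every black-box scheme pays a superpolynomial cost, which supports the use of simultaneous methods.

The results have several limits. SBL needs a binary learner that nearly maximizes value, which a linear hinge-loss fit does not guarantee. Its output is a randomized rule outside the linear class, and we have not studied its numerical performance. The lower bounds concern methods that rely only on the accuracy of their binary fits. They are not sample size bounds for arbitrary estimators. Finally, it remains open whether the exponent $\sqrt k$ is necessary when $p$ is polynomial in $k$, where Theorem 4 gives $\log k$.

## 5. Supplemental Material

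### 5.1 Proof of Theorem 1

Composition with an affine map does not increase weight, and weight is subadditive under sums and integrals. If $G$ is absolutely continuous, vanishes at $\pm\infty$ and has an integrable derivative, then

$$G(t)=\tfrac12\int G'(s)\operatorname{sign}(t-s)\,ds. \tag{5.1}$$

Hence $G(\theta^Ty)$ has weight at most $\frac12\int|G'|$.

**Lemma 1.** *There is an odd function $u:\mathbb R\to[-1,1]$, equal to $1$ on $[\rho,1]$, such that $\prod_{i=1}^du(y_i)$ has weight at most $C^dL^{2\lfloor d/2\rfloor}$ for every $d\ge1$.*

*Proof.* Fix a smooth odd function $b$, supported on $1\le|t|\le2$ and nonnegative for $t>0$, with $\int_1^2b(t)\,dt/t=1$. Then

$$u(y)=\int_{\rho/2}^1b(y/\sigma)\,\frac{d\sigma}{\sigma}$$

is odd, bounded by one, and equal to one on $[\rho,1]$.

Let $F(y)=\prod_ib(y_i)$. Fourier inversion in polar coordinates gives

$$F(y)=\int_{S^{d-1}}G_\theta(\theta^Ty)\,d\theta,\qquad G_\theta(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|r|^{d-1}\hat F(r\theta)e^{\mathrm irt}\,dr .$$

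Each $G_\theta$ is real and vanishes at infinity. Put $q_\theta(r)=r|r|^{d-1}\hat F(r\theta)$. Since $\hat b(0)=0$, this function is twice continuously differentiable. Integrating by parts twice gives

$$(1+t^2)|G_\theta'(t)|\le K_\theta:=\int_{\mathbb R}(|q_\theta|+|q_\theta''|)\,dr. \tag{5.2}$$

Returning to Cartesian coordinates,

$$\int K_\theta\,d\theta\le2\int_{\mathbb R^d}\Big(|\omega||\hat F|+d^2\frac{|\hat F|}{|\omega|}+2d|\nabla\hat F|+|\omega|\,\|\nabla^2\hat F\|\Big)d\omega\le C^d .$$

For the last inequality, use $|\omega_1|\le|\omega|\le\sum_i|\omega_i|$ and $\hat F=\prod_i\hat b(\omega_i)$. The integral is then bounded by $O(d^3)$ products of $d$ one-dimensional integrals from a fixed finite list. These are finite because $\hat b$ is a Schwartz function that vanishes at zero. By (5.1) and (5.2), $F$ has weight at most $C^d$.

Now write

$$\prod_iu(y_i)=\int_{[\rho/2,1]^d}F(y_1/\sigma_1,\dots,y_d/\sigma_d)\prod_i\frac{d\sigma_i}{\sigma_i}.$$

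The integrating measure has mass at most $(2L)^d$. This proves the lemma for even $d$.

For odd $d$, each $G_\theta$ is odd. Integrating (5.2) from zero and from infinity gives $|G_\theta(t)|\le K_\theta\min(|t|,1/|t|)$. Therefore $\Gamma_\theta(t)=\int_0^tG_\theta(s)\,ds/s$ has total variation at most $4K_\theta$.

Substitute $\sigma_i=\sigma\lambda_i$ with $\lambda_d=1$. The possible $\lambda$ have mass at most $(4L)^{d-1}$ under $\prod_{i<d}d\lambda_i/\lambda_i$. For fixed $\lambda$, the variable $\sigma$ ranges over an interval $[\sigma_-,\sigma_+]$. With $z_i=y_i/\lambda_i$,

$$\int_{\sigma_-}^{\sigma_+}F(z/\sigma)\frac{d\sigma}\sigma=\int_{S^{d-1}}\big\{\Gamma_\theta(\theta^Tz/\sigma_-)-\Gamma_\theta(\theta^Tz/\sigma_+)\big\}\,d\theta .$$

As a function of $\theta^Tz$, the difference in braces vanishes at infinity and has total variation at most $8K_\theta$. By (5.1), this inner integral has weight at most $C^d$, whatever the interval. Integrating over $\lambda$ finishes the proof. ∎

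To prove Theorem 1, put $d=k-1$. At each $x$, form a random tournament on the treatments in which $j$ beats $i$ with probability $\{1+u(y_{ji}(x))\}/2$, independently over pairs. Let $N_j$ be the number of losses of $j$, and define

$$g^0_j(x)=\Pr(N_j=0)=\prod_{i\ne j}\frac{1+u(y_{ji}(x))}2 .$$

These numbers are nonnegative and sum to at most one, so $\|g^0-e_D\|_1\le2$. Where (2.2) holds, $g^0=e_D$. Expanding the product and applying Lemma 1 proves (a).

For (b), we use the following result (Kahn et al., 1996; Buhrman et al., 1999). For $0<\alpha\le1/3$, there is a polynomial $q_1$ of degree at most $C\sqrt{d\log(1/\alpha)}$ such that $|q_1(N)-I(N=0)|\le\alpha$ for $N=0,\dots,d$. Take $\alpha=\eta/6$.

With $m=\lceil\sqrt d\rceil$ and $\sin^2\vartheta=N/d$, let

$$q_2(N)=\left\{\frac{\sin(m\vartheta)}{m\sin\vartheta}\right\}^4 .$$

This is a polynomial in $N$ of degree $2(m-1)$. It satisfies $q_2(0)=1$ and $0\le q_2(N)\le N^{-2}$ for $1\le N\le d$. Put $q=q_1q_2$ and $g_j(x)=E\,q(N_j)$, where the expectation is over the tournament.

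Among any $i$ treatments, one has at least $(i-1)/2$ losses. Hence every tournament satisfies

$$\sum_{j:N_j\ge1}N_j^{-2}\le3+\sum_{i\ge4}\frac4{(i-1)^2}<5.$$

At most one $N_j$ is zero. It follows that $\|g-g^0\|_1\le6\alpha=\eta$ everywhere.

It remains to bound the weight of $g_j$. Let $\xi_i=\pm1$ record whether $j$ beats $i$, and let $\bar\xi$ be the average of these $d$ signs. Then $N_j=d(1-\bar\xi)/2$. So $q(N_j)$ is a polynomial in $\bar\xi$ of degree at most some $\ell$ with $1\le\ell\le C\sqrt{k\log(1/\eta)}$. By interpolation, we may assume $\ell\le d$.

This polynomial is bounded by $2$ on $d+1$ equally spaced points of $[-1,1]$. Choose $\ell+1$ of them with common spacing at least $1/\ell$. Lagrange's formula bounds the sum of the absolute values of its coefficients by

$$2\sum_{i=0}^\ell\frac{(2\ell)^\ell}{i!(\ell-i)!}\le2(4e)^\ell .$$

Expanding the powers of $\bar\xi$ and using $\xi_i^2=1$ does not increase this sum. Taking expectations replaces each $\xi_i$ by $u(y_{ji})$. By Lemma 1, $g_j$ has weight at most $2(4eCL)^\ell$. Since $L\ge4$, this proves (b). ∎

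### 5.2 Proofs of Theorem 2 and Corollary 1

The $\ell_1$ distance from $g\in\mathbb R^k$ to the probability simplex is

$$\operatorname{dist}(g)=\sum_j(g_j)_-+\Big|\sum_j(g_j)_+-1\Big|.$$

It is attained by the normalization used to define $\hat D$. For a distribution $Q$, put

$$\Phi_Q(g)=E_Q\big[\langle Z,g(X)\rangle-\operatorname{dist}\{g(X)\}\big].$$

Since $|\mu_j|\le1$,

$$V(\hat D)\ge\Phi_P(\bar g),\qquad \Phi_P(g)\ge V(D)-2E\|g-e_D\|_1. \tag{5.3}$$

We apply the projected gradient argument of Zinkevich (2003) at each $x$. Let $\alpha=1/(2M\sqrt T)$ and $c\in[-1,1]^k$. Clipping does not increase the distance to $c$, and $\|g_t-d_t\|_2^2\le4kM^2$. Thus

$$\|c_{t+1}-c\|_2^2\le\|c_t-c\|_2^2-2\alpha\langle c-c_t,g_t-d_t\rangle+4\alpha^2kM^2.$$

Sum over $t$ and maximize over $c$. The average $\bar d$ of the $d_t$ lies in the simplex, so

$$\operatorname{dist}(\bar g)\le\|\bar g-\bar d\|_1\le\frac1T\sum_t\langle c_t,g_t-d_t\rangle+\frac{2kM}{\sqrt T}.$$

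Consequently,

$$\Phi_Q(\bar g)\ge\frac1T\sum_tE_Q\Big[\langle Z-c_t,g_t\rangle+\max_jc_{tj}\Big]-\frac{2kM}{\sqrt T}.$$

Suppose that the learner is $\tau$-accurate for $Q$, and let each $g_j$ have weight at most $M$. Since $\mathcal H=-\mathcal H$, (2.1) gives

$$E_Q\langle Z-c_t,g_t\rangle\ge E_Q\langle Z-c_t,g\rangle-2kM\tau/\pi_0.$$

Also $\langle c_t,g\rangle-\max_jc_{tj}\le\operatorname{dist}(g)$. We conclude that

$$\Phi_Q(\bar g)\ge\Phi_Q(g)-2kM(\tau/\pi_0+T^{-1/2}). \tag{5.4}$$

Take $Q=P$ and $g$ from Theorem 1, apply (5.3), and take the infimum over arrays. This proves (a).

For (b), apply (5.4) to the empirical distribution $P_n$. The comparator $g$ is fixed, so $E\Phi_{P_n}(g)=\Phi_P(g)$. The function $\bar g$ belongs to $(M\operatorname{conv}\mathcal H)^k$. Let $\mathcal R_n$ be the Rademacher average of $\mathcal H$. It is at most $C\sqrt{p/n}$, because $\mathcal H$ has VC dimension $p+1$. Apply symmetrization, and then contraction to each term of $\langle Z,g\rangle$ and of $\operatorname{dist}(g)$. This gives

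$$E\{\Phi_{P_n}(\bar g)-\Phi_P(\bar g)\}\le2kM(\pi_0^{-1}+2)\mathcal R_n,$$

and (b) follows. ∎

For Corollary 1, let $y$ be a nonzero affine function and put $s^2=Ey(X)^2$. For log-concave $X$, we have $P\{|y(X)|\le ts\}\le Ct$ for all $t>0$ (Carbery and Wright, 2001). Together with Markov's inequality, this shows that $|y(X)|/(ns)\in[n^{-2},1]$ except with probability $C/n$. Scale every score difference of $D_f$ in this way. For identical scores, use the constant $\pm1$ that agrees with the tie-breaking rule. Then $\delta_\rho(D_f)\le Ck^2/n$ for all $f$, and Theorem 2(b) applies. ∎

### 5.3 Two Lemmas on Hidden Signals

Let $\psi_1,\dots,\psi_N$ be orthogonal functions of $X$ with values in $[-1,1]$. Say that a function $a(x)\in[-1,1]$ *detects* $v$ if

$$\sup_{h\in\mathcal H}|E(a\psi_vh)|>\tau/4 .$$

Fix $\lambda\in[-1,1]^k$. Let $P_v$ be the equally randomized trial with $R=\pm1$ and $\mu_j=\lambda_j\psi_v$.

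**Lemma 2.** *Suppose that every $a$ detects at most $B$ indices. For every $(T,\tau)$-method, there are an index $v$ and a $\tau$-accurate learner for $P_v$ under which $EV(\hat D)\le N^{-1/2}+TB/N$.*

*Proof.* Let $P_0$ be the trial in which $R$ is an independent uniform sign. For each $w$, fix a *null answer*: the number $E_0w$ and a rule that satisfies (2.1) for $P_0$ with accuracy $\tau/2$. We have

$$E_v(wh)-E_0(wh)=E(a\psi_vh),\qquad a(x)=\frac1{2k}\sum_j\lambda_j\{w(x,j,1)-w(x,j,-1)\}.$$

Since $1\in\mathcal H$, the null answer is $\tau$-accurate for $P_v$ unless $a$ detects $v$. Let the learner for $P_v$ give the null answer whenever it is $\tau$-accurate.

Fix the method's random seed and run it on the null answers, obtaining a randomized rule $D^0$. For all but $TB$ indices $v$, its run on $P_v$ is identical. The value of $D^0$ under $P_v$ is $E\{\psi_v\langle\lambda,D^0\rangle\}$. By Bessel's inequality, the squares of these values sum to at most one. All values are at most one, so the method's value, averaged over $v$, is at most $N^{-1/2}+TB/N$. Averaging over the seed completes the proof. ∎

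**Lemma 3.** *Let $X^1,\dots,X^N$ be independent and identically distributed blocks, and let $\psi_v=\psi(X^v)$ with $|\psi|\le1$. Suppose that $|E(\psi h)|\le\tau/8$ for every linear binary rule $h$ on one block. Then every $a$ detects at most $C\tau^{-4}$ indices.*

*Proof.* Let $E^v$ integrate out block $v$, and put $\Delta_v=I-E^v$. These are commuting orthogonal projections. We first show that, for $h\in\mathcal H$ and any set $J$ of blocks,

$$\sum_{v\in J}\|\Delta_vh\|_2^2\le2\sqrt{|J|}. \tag{5.5}$$

As in Blais et al. (2010), draw two independent copies of each block and select one by a uniform bit. Given the copies, $h$ is monotone or antitone in each bit. The probability that flipping a bit changes $h$ is therefore the absolute correlation of $h$ with that bit. By Bessel's inequality, these probabilities sum over $J$ to at most $\sqrt{|J|}$. Finally, $\|\Delta_vh\|_2^2$ is twice the probability that resampling block $v$ changes $h$. This proves (5.5).

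Now let $J$ be the set detected by $a$. For $v\in J$, choose $h_v$ with $E(a\psi_vh_v)>\tau/4$, and put $\phi_v=\Delta_v(\psi_vh_v)$. With the other blocks fixed, $h_v$ is a linear binary rule on block $v$. So $|E^v(\psi_vh_v)|\le\tau/8$, and $E(a\phi_v)>\tau/8$. For $v\ne v'$,

$$E(\phi_v\phi_{v'})=E(\Delta_{v'}\phi_v\cdot\Delta_v\phi_{v'})\le\tfrac12\big(\|\Delta_{v'}h_v\|_2^2+\|\Delta_vh_{v'}\|_2^2\big).$$

By the Cauchy–Schwarz inequality and (5.5),

$$(|J|\tau/8)^2\le\Big\|\sum_{v\in J}\phi_v\Big\|_2^2\le|J|+2|J|^{3/2}.$$

Hence $|J|\le192^2\tau^{-4}$. ∎

### 5.4 Proof of Theorem 3

We use the formula $\operatorname{sign}(y)=(2/\pi)\int_0^\infty\sin(ty)\,dt/t$ for $y\ne0$. Its partial integrals are uniformly bounded, so it can be integrated against any finite complex measure with a density. Write $\operatorname{Si}(s)=\int_0^s\sin t\,dt/t$, which lies in $[0,2]$ for $s\ge0$.

**Lemma 4.** *For $d$ independent markers as in Example 1 and every $h\in\mathcal H$,*

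$$\Big|E\Big\{h(X)\prod_{i=1}^d\operatorname{sign}(X_i)\Big\}\Big|\le6d\,(4/L)^{2\lfloor d/2\rfloor}.$$

*Proof.* Let $h=\operatorname{sign}(\beta_0+\beta^Tx)$. If some $\beta_i=0$, the expectation is zero, so assume otherwise. Put $\Lambda=L-\log2\ge\max(3,L/2)$ and $J(s)=E\operatorname{Si}(sU)$. Then

$$\varphi(s):=E\sin(s|X_1|)=\{J(s)-J(2\rho s)\}/\Lambda .$$

This odd function vanishes at zero and at infinity, and

$$\sup|\varphi|\le2/\Lambda,\qquad\int_0^\infty|\varphi'|\le8/\Lambda,\qquad\int_0^\infty|\varphi(s)|\frac{ds}s\le3 .$$

The second bound follows from $|J'(s)|=|E\sin(sU)|/s\le\min(1,4/s^2)$. The third follows by conditioning on $U$ and using $|\operatorname{Si}(s)-\operatorname{Si}(2\rho s)|\le\min\{s,2,1/(\rho s)\}$, which gives $(3+2\Lambda)/\Lambda$.

Put $\Psi(t)=\prod_i\varphi(t\beta_i)$. Independence gives $E\{e^{\mathrm it\beta^TX}\prod_i\operatorname{sign}(X_i)\}=\mathrm i^d\Psi(t)$.

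For odd $d$, the required expectation is $\pm(2/\pi)\int_0^\infty\cos(t\beta_0)\Psi(t)\,dt/t$. Its absolute value is at most $2(2/\Lambda)^{d-1}$.

For even $d$, it is

$$\pm\frac2\pi\int_0^\infty\sin(t\beta_0)\Psi(t)\frac{dt}t=\mp\frac2\pi\int_0^\infty\operatorname{Si}(t\beta_0)\Psi'(t)\,dt .$$

Since $\int_0^\infty|\Psi'|\le4d(2/\Lambda)^d$, its absolute value is at most $6d(2/\Lambda)^d$. ∎

**Lemma 5.** *In Example 2, $E\psi=0$ and rule (3.1) has value at least $\frac18e^{-32\ell^2/d}$. If $L\ge L_0$, then $|E(\psi h)|\le\frac18L^{-\ell/2}$ for every linear binary rule $h$ on one block.*

*Proof.* The Fejér density multiplied by $\cos(2\ell\theta)$ contains only frequencies of modulus greater than $\ell$. Therefore

$$E\{\cos(2\ell\theta)\,z^j\}=0,\qquad j=0,\dots,\ell. \tag{5.6}$$

In particular, $E\psi=0$.

*The value.* Given $\theta$, all markers are positive with probability $(1-z/4)^d=\{(7+\cos\theta)/8\}^d$. This is the characteristic function of a sum $S$ of $d$ independent steps, each equal to $1$ or $-1$ with probability $1/16$ apiece and to $0$ otherwise. Hence the value is

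$$E(1-|S-2\ell|/\ell)_+\ \ge\ \tfrac12\Pr(|S-2\ell|\le\ell/2).$$

Change the probabilities of $\pm1$ to $(1\pm16\ell/d)/16$. Then $S$ has mean $2\ell$ and variance at most $d/8$, so the event has probability at least $1/2$ by Chebyshev's inequality. The likelihood ratio has second moment $(1+32\ell^2/d^2)^d\le e^{32\ell^2/d}$. By the Cauchy–Schwarz inequality, the original probability is at least $\frac14e^{-32\ell^2/d}$.

*The correlation.* Extend $Q_z$ to complex $z$ by its defining formula. Put $\Lambda=L-\log3$. The Fourier transform of $Q_z$ is $\chi_z=\chi_0+z\zeta$, where

$$\zeta(s)=\frac1{4\Lambda}\int_{\rho s}^{s/3}\big(e^{-\mathrm it}-2e^{\mathrm it}+e^{3\mathrm it}\big)\frac{dt}t .$$

The expression in parentheses is $O(t^2)$. Also $|\int_r^{r'}e^{\mathrm it}dt/t|\le3/r$ for $0<r<r'$. It follows that

$$|\zeta(s)|\le\frac CL\min\Big(1,\ s^2,\ \frac1{\rho|s|}\Big).$$

The same integral bound gives $|\chi_0(s)|\le C/(\rho|s|)$. The uniform component of $Q_0$ gives $|\chi_0(s)|\le1-c\min(1,s^2)$. So there is an absolute $c_0>0$ such that, for $|z|\le c_0L$ and real $s$,

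$$|\chi_z(s)|\le\min\{1,\ C/(\rho|s|)\},\qquad|\chi_z(s)-1|\le C|s|. \tag{5.7}$$

Consider the polynomial $F(z)=\int h\,dQ_z^{\otimes d}$. If $h$ is constant on $[-1,1]^d$, the claim follows from $E\psi=0$. Otherwise, we may take $h=\operatorname{sign}(\beta_0+\beta^Tx)$ with $\|\beta\|_\infty=1$ and $|\beta_0|\le d$. Then

$$F(z)=\frac1{\pi\mathrm i}\int_0^\infty\Big\{e^{\mathrm it\beta_0}\prod_j\chi_z(t\beta_j)-e^{-\mathrm it\beta_0}\prod_j\chi_z(-t\beta_j)\Big\}\frac{dt}t .$$

By (5.7), the expression in braces has modulus at most $C\min\{d\cdot t,\,1,\,1/(\rho t)\}$. Thus $|F(z)|\le C(L+\log d)$ on the disc $|z|\le c_0L$.

For $c_0L\ge2$, Cauchy's estimates show that on $[0,1]$, $F$ is within $C(L+\log d)(c_0L)^{-\ell}$ of its Taylor polynomial of degree $\ell$. By (5.6), this also bounds $|E(\psi h)|=|E\{\cos(2\ell\theta)F(z)\}|$. Since $\ell\ge\sqrt d\ge16$, the bound is at most $\frac18L^{-\ell/2}$ when $L_0$ is large enough. ∎

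*Upper bounds on $\tau^*$.* For (a), use Example 1 with

$$\tau=48d\,2^{k+1}\varepsilon\,(4/L)^\kappa.$$

If this exceeds one, there is nothing to prove. For (b), use Example 2 with

$$\ell=\big\lfloor\sqrt{d\log(1/\varepsilon)}/20\big\rfloor,\qquad\tau=L^{-\ell/2}.$$

If $\varepsilon_0$ is small enough, then $2^{-k-1}\le\varepsilon\le\varepsilon_0$ implies $\sqrt d\le\ell\le d/16$. The value in Lemma 5 is then at least $\varepsilon^{0.08}/8\ge4\varepsilon$.

In both cases, the $\psi_v$ are independent with mean zero, rule (3.1) has value at least $4\varepsilon$, and Lemma 3 applies. Apply Lemma 2 with $\lambda=e_k$ and $N\ge CT\varepsilon^{-2}\tau^{-4}$. Every $(T,\tau)$-method has expected value at most $\varepsilon$ on one of the trials. A $\tau$-accurate learner is also accurate at every coarser level, so $\tau^*\le\tau$.

*Lower bounds on $\tau^*$.* Apply Theorem 2(a) with $\pi_0=1/k$, $\tau=\varepsilon/(8k^2M)$ and $T=\lceil(8kM/\varepsilon)^2\rceil$. Take $\eta=0$ for (a) and $\eta=\varepsilon/4$ for (b). The regret is at most $\varepsilon$, and the number of calls is $kT\le\tau^{-2}$. In (b), $\log(1/\varepsilon)\le k$, so the factor $8k^2/\varepsilon$ is absorbed into $L^{C\sqrt{k\log(1/\varepsilon)}}$. ∎

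### 5.5 Proof of Theorem 4

It suffices to take $\tau=L^{-m/4}$. Use Example 3, and divide the markers into $m$ groups of size $r=\lceil16L^2\rceil$. Consider sets $S$ that contain one marker from each group. At most $2^mr^{m/2}$ such sets differ from a given one in fewer than $m/2$ groups. Greedy selection therefore gives $N\ge(2L)^m$ sets whose pairwise symmetric differences have size at least $m$. The functions $\psi_S=\prod_{i\in S}\operatorname{sign}(x_i)$ are orthonormal.

We claim that, for distinct selected sets and all $h,h'\in\mathcal H$,

$$|E(\psi_S\psi_{S'}hh')|\le\tau^2/32. \tag{5.8}$$

Condition on all markers except $m$ that lie in the symmetric difference. On the remaining cube $[-1,1]^m$, write $h=\pm\operatorname{sign}(y)$. If $h$ is constant there, take $y\equiv1$. Otherwise take $y=\beta_0+\beta^Tx$ with $\|\beta\|_1=1/2$ and $|\beta_0|\le1/2$.

In either case $|y|\le1$. Each marker has density at most $1/\rho$, so $\Pr(|y|<\rho^{m+1})\le4m\rho^m$. Define $y'$ from $h'$ in the same way.

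Let $u$ be the function of Lemma 1 for margin $\rho^{m+1}$. Up to sign, $hh'$ is within $16m\rho^m$ of $u(y)u(y')$ in mean absolute error. The latter function has weight at most $C(m+1)^2L^2$. By Lemma 4, the left side of (5.8) is at most

$$Cm^3L^2(4/L)^{m-1}+16me^{-Lm}.$$

For $m\ge8$ and a large enough absolute $L_0$, this is at most $L^{-m/2}/32$. This proves (5.8).

Suppose that $a$ detects $B$ of the sets. For each, choose $h_S$ with $E(a\psi_Sh_S)>\tau/4$. Then

$$(B\tau/4)^2\le\Big\|\sum_S\psi_Sh_S\Big\|_2^2\le B+B^2\tau^2/32,$$

so $B\le32L^{m/2}$. Lemma 2, with $\lambda_\sigma=\prod_l\sigma_l$, gives a trial and a learner for which

$$EV(\hat D)\le(2L)^{-m/2}+32L^{3m/4}(2L)^{-m}\le0.1 .$$

In that trial, the linear rule of Example 3 has margin $\rho$ and value $1$. ∎
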